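# Metric Maximum ATSP and Maximum 3-Cycle Cover without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bläser, Ram, and Sviridenko proved that maximum asymmetric TSP with triangle inequality (Δ-Max-ATSP) and the maximum directed 3-cycle cover problem (Max-3-DCC), both with nonnegative weights, can be approximated in polynomial time within $\frac{31}{40}$ and $\frac34$, respectively. Their proof rounds a linear program with exponentially many constraints. We give short proofs of both theorems that assume only weighted matching. The main idea is to subtract from the weight of each edge a fixed multiple of the weight of the opposite edge.

*Key words:* approximation algorithm, maximum traveling salesman problem, cycle cover, matching.

## 1 Introduction

A common way to find a heavy traveling salesman tour is to cover the nodes by heavy cycles, cut the cycles open, and join the pieces. Short cycles make this expensive, and in directed graphs it is NP-hard to find a heaviest cover without cycles of length two. This paper shows that, for two well-studied problems, a change of weights is enough to control the loss on such cycles.

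Let $G=(V,E)$ be the complete directed graph without loops on $n$ nodes, with weights $w:E\to\mathbb Q_{\ge0}$. We write $w(X)$ for the total weight of an edge set $X$ and put $w(v,v)=0$. A *cycle cover* is a set of directed cycles whose node sets partition $V$. It is a *Hamiltonian tour* if it has only one cycle. It is a *3-cycle cover* if it has no *2-cycle*, that is, no cycle of length two.

Max-3-DCC asks for a heaviest 3-cycle cover. Δ-Max-ATSP asks for a heaviest Hamiltonian tour under the assumption that
$$w(u,v)\le w(u,x)+w(x,v)\qquad\text{for all }u,v,x\in V.$$

### 1.1 Previous Results

For Δ-Max-ATSP, the ratio $\frac34$ of Kostochka and Serdyukov [6] was raised to $\frac{10}{13}$ by Kaplan et al. [5], to $\frac{27}{35}$ by Chen and Nagoya [3], and to $\frac{31}{40}$ by Bläser, Ram, and Sviridenko [2]. The paper [2] also obtains $\frac34$ for Max-3-DCC, improving on [1,5].

Both proofs in [2] begin with a linear program containing the blossom inequalities, which is solved by means of a separation oracle. The solution is scaled to a multigraph, normalized, and decomposed into cycle covers. The description of the 2-factor polytope then guarantees a heavy undirected 2-factor.

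The best ratio we know of for Δ-Max-ATSP is $\frac{35}{44}$, due to Kowalik and Mucha [7], who also give a simpler $\frac{11}{14}$-approximation. They build on the theorem of [5] that extracts from a linear program two heavy cycle covers with no common 2-cycle. For Max-ATSP without the triangle inequality, Paluch, Elbassioni, and van Zuylen [9] replaced linear programming by matching and recovered the ratio $\frac23$ of [5]. Paluch [8] extends their method to $\frac7{10}$.

### 1.2 Our Results

We reprove both theorems of [2] with deterministic polynomial time algorithms (Theorems 6 and 8). No fractional solution occurs in the algorithms or in their analysis.

For Δ-Max-ATSP, one assignment problem and one 2-factor computation give the ratio $\frac79-\frac4{3n}$ for $n\ge6$. This is at least $\frac{31}{40}$ once $n\ge480$, and the remaining instances, which have bounded size, are solved by enumeration. We do not reach the ratios of [7]. For Max-3-DCC, the same method gives the ratio $\frac34$.

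From [2] we keep the plan of taking the better of two solutions, one built from a directed cycle cover and one from an undirected 2-factor. Lemma 3 is the bound of Kostochka and Serdyukov [6] in the form used in [5], and we include its proof. Random patching of paths was also used by Hassin and Rubinstein [4]. Opening the 2-cycles to obtain a 3-cycle cover follows Bläser and Manthey [1]. Our contributions are the reweighting in Lemmas 4 and 7 and the estimate in Lemma 5, which compares the patching edges directly with an optimum tour.

## 2 The Reweighting Technique

We use two classical consequences of weighted matching [10, Chapters 17 and 30]. For arbitrary rational weights, each of the following can be found in polynomial time, or shown not to exist:

- a maximum weight cycle cover of a directed graph (the assignment problem);
- a maximum weight *2-factor* of a simple undirected graph, that is, a set of cycles of length at least three whose node sets partition the nodes.

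Assume $n\ge3$ and fix an optimum solution $O$. In both of our problems, $O$ is a 3-cycle cover. Define
$$\bar w(u,v)=w(v,u),\qquad W=w(O),\qquad \overline W=\bar w(O).$$
Thus $\overline W$ is the weight of $O$ traversed backwards. The numbers $W$ and $\overline W$ appear only in the analysis. If $\overline W$ is large, we can afford to ignore directions.

**Lemma 1** *A 3-cycle cover $F$ with $w(F)\ge\frac12(W+\overline W)$ can be found in polynomial time.*

**PROOF.** Give each undirected edge $\{u,v\}$ the weight $w(u,v)+w(v,u)$ and compute a maximum weight 2-factor. Its weight is at least $W+\overline W$, because $O$ without its directions is a 2-factor. Orient each of its cycles. The resulting 3-cycle cover and its reverse together weigh at least $W+\overline W$. Let $F$ be the heavier one. □

If $\overline W$ is small, we instead compute a maximum cycle cover for weights of the form $w'=\alpha w-\beta\bar w$. Its $w'$-weight is at least $\alpha W-\beta\overline W$. The penalty costs $O$ little, but a 2-cycle is its own reverse and cannot escape it. We choose $\alpha$ and $\beta$ so that the $w'$-weight of a cycle already accounts for the loss from cutting it open.

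## 3 Metric Maximum ATSP

In this section $w$ satisfies the triangle inequality. We start with the standard fact that paths can be joined at least as well as in a random order. A path may consist of a single node.

**Lemma 2** *Let $p_1,\dots,p_k$, $k\ge2$, be directed paths whose node sets partition $V$, where $p_i$ runs from $a_i$ to $b_i$. In polynomial time they can be joined into a Hamiltonian tour of weight at least*
$$\sum_i w(p_i)+\frac1{k-1}\sum_{i\ne j}w(b_i,a_j).\tag{1}$$

**PROOF.** In a uniformly random cyclic order, $p_j$ directly follows $p_i$ with probability $1/(k-1)$, so (1) is the expected weight of the tour. For $k=2$ there is only one order. For $k>2$, the expectation given that $p_j$ follows $p_1$ is the value of (1) for the $k-1$ paths obtained by appending $p_j$ to $p_1$. Append the path that maximizes this value, and repeat. □

We apply Lemma 2 twice, to paths determined by independent random choices with at most $n$ options each. Both times we bound the expectation of an explicit sum of $O(n^2)$ terms, each depending on at most two choices. Conditional expectations of such a sum can be computed term by term. Fixing the choices one at a time therefore yields, in polynomial time, an outcome whose value is at least the expectation.

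**Lemma 3** ([6,5]) *Given a cycle cover with cycles $c_1,\dots,c_k$ of lengths $\ell_1,\dots,\ell_k$, a Hamiltonian tour of weight at least $\sum_i\bigl(1-\frac1{2\ell_i}\bigr)w(c_i)$ can be found in polynomial time.*

**PROOF.** We may assume $k\ge2$. Independently delete a uniformly random edge $(b_i,a_i)$ from each $c_i$. The expected deleted weight is $L=\sum_i w(c_i)/\ell_i$.

Let $i\ne j$. Each of $a_j$ and $b_j$ is uniform on the nodes of $c_j$ and independent of the choice in $c_i$. Hence
$$\mathbb E\bigl[w(b_i,a_j)+w(b_j,a_i)\bigr]=\mathbb E\bigl[w(b_i,a_j)+w(a_j,a_i)\bigr]\ge\mathbb E\,w(b_i,a_i)=\frac{w(c_i)}{\ell_i}.$$
Summing over all ordered pairs gives $2\,\mathbb E\sum_{i\ne j}w(b_i,a_j)\ge(k-1)L$. So (1) has expectation at least $\sum_i w(c_i)-L+L/2$. Fix choices that achieve at least this value and apply Lemma 2. □

Our first tour is heavy when $\overline W$ is small.

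**Lemma 4** *A Hamiltonian tour of weight at least $\frac{11}{12}W-\frac16\overline W$ can be found in polynomial time.*

**PROOF.** Compute a cycle cover $C$ of maximum weight under $w'=\frac{11}{12}w-\frac16\bar w$. Let $c$ be one of its cycles, of length $\ell$. By the triangle inequality, each edge $(u,v)$ of $c$ weighs at most as much as the path from $u$ to $v$ along the reverse of $c$. These $\ell$ paths use each reversed edge $\ell-1$ times, so $w(c)\le(\ell-1)\bar w(c)$. Consequently,
$$\Bigl(1-\frac1{2\ell}\Bigr)w(c)-w'(c)\ \ge\ \Bigl(\frac1{12}-\frac1{2\ell}+\frac1{6(\ell-1)}\Bigr)w(c)=\frac{(\ell-2)(\ell-3)}{12\ell(\ell-1)}\,w(c)\ \ge\ 0,$$
since $\ell\ge2$ is an integer. Lemma 3, applied to $C$ with the original weights, thus returns a tour of weight at least $w'(C)\ge w'(O)=\frac{11}{12}W-\frac16\overline W$. □

The second tour comes from the cover $F$ of Lemma 1. Applying Lemma 3 to $F$ would give the overall ratio $\frac{65}{84}\approx0.774$, just below our target. We therefore cut all edges of $F$ with the same probability. The patching edges are then spread almost evenly over $G$, which lets us compare them with $O$.

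**Lemma 5** *For $n\ge6$, a Hamiltonian tour of weight at least $\bigl(\frac12-\frac4n\bigr)W+\frac13\overline W$ can be found in polynomial time.*

**PROOF.** Partition the $n$ edges of $F$ into groups as follows. Take one group of three edges from each cycle. Split the remaining edges arbitrarily into groups of three and at most one smaller group. Independently for each group, delete at most one of its edges, each with probability $\frac13$.

A group of three always loses an edge, so every cycle is cut. This leaves $k$ paths $p_i$, from $a_i$ to $b_i$, where $2\le k\le\lceil n/3\rceil$. Put
$$\Phi=\sum_i w(p_i)+\frac3n\sum_{i,j}w(b_i,a_j),$$
where the second sum includes $i=j$. The edges $(b_i,a_i)$ with $b_i\ne a_i$ are node-disjoint and so extend to a Hamiltonian tour. Hence $\sum_i w(b_i,a_i)\le W$. Since $\frac1{k-1}\ge\frac3n$, Lemma 2 gives a tour of weight at least $\Phi-\frac3nW$.

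It remains to bound $\mathbb E\,\Phi$. Call $(u,v)\in V\times V$ *free* if the edge of $F$ leaving $u$ and the edge of $F$ entering $v$ lie in different groups. For a free pair, both edges are deleted with probability $\frac19$, and then $(u,v)$ is one of the pairs $(b_i,a_j)$. Writing $Z$ for the total weight of the free pairs, we get
$$\mathbb E\,\Phi\ge\frac23w(F)+\frac{Z}{3n}.$$

Let $(u,v)$ be an edge of $O$. There are at most three nodes $x$ for which $(u,x)$ is not free, and at most three for which $(x,v)$ is not free. Sum the inequality $w(u,v)\le w(u,x)+w(x,v)$ over all remaining $x\in V$, and then over all edges of $O$. Each node occurs once as $u$ and once as $v$, so each free pair appears at most twice on the right. Therefore $(n-6)W\le2Z$.

Fix the choices so that $\Phi\ge\mathbb E\,\Phi$. The tour then weighs at least
$$\frac23w(F)+\frac{n-6}{6n}W-\frac3nW\ \ge\ \frac13(W+\overline W)+\Bigl(\frac16-\frac4n\Bigr)W.\qquad\square$$

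**Theorem 6** *Δ-Max-ATSP can be approximated within $\frac{31}{40}$ in deterministic polynomial time.*

**PROOF.** If $n<480$, the number of tours is bounded by a constant, and we try them all. Otherwise we return the heavier of the tours from Lemmas 4 and 5. Its weight is at least
$$\frac23\Bigl(\frac{11}{12}W-\frac16\overline W\Bigr)+\frac13\Bigl(\Bigl(\frac12-\frac4n\Bigr)W+\frac13\overline W\Bigr)=\Bigl(\frac79-\frac4{3n}\Bigr)W.$$
For $n\ge480$ the coefficient is at least $\frac79-\frac1{360}=\frac{31}{40}$. □

## 4 Maximum 3-Cycle Cover

We now allow arbitrary nonnegative weights and use $w'=w-\frac12\bar w$. The $w'$-weight of a 2-cycle is half its weight, and its heavier edge retains at least that much. So we would like to keep the heavier edge of every 2-cycle and join these edges into one new cycle.

This fails when there is exactly one 2-cycle. We therefore open one longer cycle as well, and pay for it by guessing four edges of $O$.

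**Lemma 7** *For $n\ge4$, a 3-cycle cover of weight at least $W-\frac12\overline W-\frac1n(W-2\overline W)$ can be found in polynomial time.*

**PROOF.** For every set $S$ of four edges, compute a cycle cover $C_S$ of maximum $w'$-weight among those that contain $S$ and contain no reverse of an edge of $S$. Skip $S$ if there is no such cover. This is an assignment problem in the graph obtained by removing the four reversed edges and, for each $(u,v)\in S$, all other edges leaving $u$.

Let $A$ be the set of edges on the 2-cycles of $C_S$, and let $B$ be the set of its other edges, so that $S\subseteq B$. Delete a lightest edge of each 2-cycle and a lightest edge of $S$, both with respect to $w$. Join the resulting paths into a single cycle. One of these paths has at least three nodes, so together with the untouched cycles we obtain a 3-cycle cover $D_S$. We return the heaviest $D_S$.

We have $w'(A)=\frac12w(A)$ and $w(B)=w'(B)+\frac12\bar w(B)\ge w'(B)+\frac12\bar w(S)$. Hence
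$$w(D_S)\ \ge\ \tfrac12w(A)+w(B)-\tfrac14w(S)\ \ge\ w'(C_S)+\tfrac12\bar w(S)-\tfrac14w(S).$$
If $S\subseteq O$, then $O$ is a candidate for $C_S$, and so $w'(C_S)\ge W-\frac12\overline W$. Over all four-element subsets $S$ of $O$, the average of $\frac12\bar w(S)-\frac14w(S)$ is
$$\frac4n\Bigl(\frac12\overline W-\frac14W\Bigr)=-\frac1n(W-2\overline W).$$
Thus some $D_S$ has the claimed weight. □

**Theorem 8** *Max-3-DCC can be approximated within $\frac34$ in deterministic polynomial time.*

**PROOF.** There is no 3-cycle cover for $n<3$, and there are only two for $n=3$. For $n\ge4$, return the heavier of the covers from Lemmas 1 and 7. With $\delta=W-2\overline W$, their guarantees read
$$\frac34W-\frac\delta4\qquad\text{and}\qquad\frac34W+\Bigl(\frac14-\frac1n\Bigr)\delta.$$
The first is at least $\frac34W$ if $\delta\le0$, and the second is at least $\frac34W$ if $\delta\ge0$. □
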